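# Convex Recovery from Local Sensing: Sharp Thresholds and a Rateless Protocol

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recovery by convex minimization when a signal is split into $B$ blocks and each block has its own independent Gaussian sensing matrix. Tube-wise tensor sensing is a special case. Our results hold for an arbitrary convex regularizer and assume no incoherence. First, we locate the phase transition for every allocation of measurements to blocks, within $O(\sqrt{\log B})$ in the square root of each count. Second, we show that the least total for stable recovery is the statistical dimension of the descent cone minimized over block rescalings, up to an error that is negligible once this dimension is much larger than $B$ times a polylogarithm. Third, for regularizers with bounded sublevel sets, we give a protocol that finds an allocation by asking blocks for more measurements. Without noise it recovers the signal almost surely from $(4+\epsilon)\delta+O_\epsilon(B)$ measurements in expectation, where $\delta$ is the threshold of dense Gaussian sensing. The factor $4$ is optimal among protocols that access the regularizer only through its solver. In particular, with this feedback every $n\times n\times n_3$ tensor of tubal rank $r$ is recovered from $O(rnn_3+n^2)$ tube-wise measurements in expectation, which is the optimal order.

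## 1 Introduction

A standard way to reconstruct a structured signal $x^\star\in\mathbb R^N$ from linear measurements $y=\mathcal Zx^\star$ is to choose a convex function $f$ that promotes the structure and solve

$$\min_x f(x)\quad\text{subject to}\quad \mathcal Zx=y. \tag{1}$$

For a dense Gaussian $\mathcal Z$, the cost of this method is known precisely. Recovery switches from failure to success when the number of measurements passes the statistical dimension $\delta$ of the descent cone of $f$ at $x^\star$ [3, 4].

A dense measurement needs access to the whole signal, which is impractical when the data sit on many devices. Wu and Sun [1] therefore proposed measuring each tube of a tensor separately. They proved that gradient descent then recovers tensors of low tubal rank. Their guarantee concerns one signal model, assumes incoherence, and is only a sufficient condition. We consider the general form of their model.

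**Definition 1** (Local sensing). *Write $\mathbb R^N=\mathbb R^{d_1}\oplus\cdots\oplus\mathbb R^{d_B}$. An allocation is a vector $m$ of $B$ positive integers. The local sensing map is*

$$\mathcal Zx=(Z_1x_1,\dots,Z_Bx_B), \tag{2}$$

*where the $Z_b\in\mathbb R^{m_b\times d_b}$ have independent $\mathcal N(0,1)$ entries.*

The model of [1] has one block per tube and equal $m_b$. The question behind it is how much locality costs in comparison with $\delta$. We answer this in three settings.

- **A given allocation.** One Gaussian expectation, the local width, decides between success and failure of (1), up to an error of order $\sqrt{\log B}$ (Theorem 1).
- **The best allocation.** The least total for stable recovery is $(1+o(1))\delta_*$ whenever $\delta_*\gg B\log^3N$. Here $\delta_*\le\delta$ is the statistical dimension minimized over block rescalings (Theorem 2). This allocation depends on the signal.
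- **An unknown signal.** Suppose the decoder may ask a block for more measurements and $f$ has bounded sublevel sets. Then $(4+\epsilon)\delta+O_\epsilon(B)$ measurements suffice in expectation, with no logarithmic factor (Theorem 3). Protocols driven by the solver alone cannot improve the factor $4$ (Theorem 4).

Table 1: Guarantees for $n\times n\times n_3$ tensors of tubal rank $r$.

| Result | Sensing | Allocation | Incoherence | Total measurements |
|---|---|---|---|---|
| [22] | Global | Not applicable | None | $O(rnn_3)$ |
| [1] | Tube-wise | Equal | $\mu$ | $\tilde O((\mu r)^5\kappa^9nn_3)+n^2$ |
| Theorem 1 | Tube-wise | Equal | None | Threshold $n^2(\omega_0\pm O(\sqrt{\log n}))^2$ |
| Corollary 1(b) | Tube-wise | By feedback | None | $O(rnn_3+n^2)$ in expectation |

Here $\kappa$ is the condition number, and $\omega_0$ is defined after (5).

**Related works.**

- **Phase transitions.** Sharp results for dense matrices rest on conic geometry [3] or on Gordon's comparison [5]. Combining that comparison with duality to obtain a converse is due to Stojnic [6]; see also [7]. The pair of processes in Proposition 1 is a case of the block comparison of Akhtiamov et al. [8]. Asymptotic analyses of message passing with block matrices and separable priors appear in [9]. Our bounds hold for any cone and any number of blocks.
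- **Local sensing.** Restricted isometry bounds for block-diagonal matrices [10, 11, 12] and guarantees for column-wise, slice-wise and tube-wise sensing [13, 2, 1] are sufficient conditions involving coherence-type parameters. Measurement regions for jointly sparse signals were studied in [14], in analogy with distributed source coding [15].
- **Choosing where to measure.** In matrix completion, coherence can be offset by known leverage scores [16, 17] or, on one side of the matrix, by adaptive sampling [18]. Our protocol uses no structure beyond convexity. Its stopping test comes from sequential compressed sensing [19]. Its reuse of held-out data until a threshold is crossed follows the idea of [20], and its continuous updates resemble online covering algorithms [21].

## 2 Preliminaries

**Notations.** The letter $c$ denotes universal constants that may change from line to line. Inequalities between vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector. We write $\tilde x_b=x_b/\|x_b\|$ when $x_b\ne0$. The vector $g\in\mathbb R^N$ is standard Gaussian. A *block rescaling* is a map $Dx=(\beta_1x_1,\dots,\beta_Bx_B)$ with all $\beta_b>0$.

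**Descent cones.** Fix a convex $f:\mathbb R^N\to\mathbb R$. Its descent cone at $x^\star$ is

$$\mathcal D=\{x: f(x^\star+tx)\le f(x^\star)\text{ for some }t>0\}.$$

Let $\mathcal C$ be its closure. We exclude the trivial case $\mathcal D=\{0\}$.

**Definition 2.** *Recovery is exact if $\mathcal D\cap\ker\mathcal Z=\{0\}$, and stable if $\mathcal C\cap\ker\mathcal Z=\{0\}$.*

Exact recovery means that $x^\star$ is the only solution of (1). Stable recovery means that, for some $a>0$, $\|\mathcal Z(x-x^\star)\|\ge a\|x-x^\star\|$ whenever $f(x)\le f(x^\star)$. The two notions agree for polyhedral $f$.

**Definition 3.** *The statistical dimension of a closed convex cone $\mathcal K$ is $\delta(\mathcal K)=\mathbb E\|\Pi_{\mathcal K}g\|^2$, where $\Pi_{\mathcal K}$ is the Euclidean projection. We put*

$$\delta=\delta(\mathcal C),\qquad \delta_*=\inf_D\delta(D\mathcal C),\qquad \bar v_b(\mathcal K)=\mathbb E\|(\Pi_{\mathcal K}g)_b\|,$$

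*where $D$ ranges over block rescalings.*

By Jensen's inequality, $\|\bar v(\mathcal K)\|^2\le\delta(\mathcal K)$. The projection is 1-Lipschitz. The vector $g-\Pi_{\mathcal K}g$ is the point of the polar cone $\mathcal K^\circ$ nearest to $g$, and it is orthogonal to $\Pi_{\mathcal K}g$.

**Gaussian tools.** Let $\varphi$ be an $L$-Lipschitz function of a standard Gaussian vector. Each tail of $\varphi-\mathbb E\varphi$ beyond $tL$ has probability at most $e^{-t^2/2}$. Consequently

$$\mathbb P(\varphi\le a)\ge p\quad\Longrightarrow\quad\mathbb E\varphi\le a+L\sqrt{2\log(1/p)}. \tag{3}$$

The variance of $\varphi$ is at most $L^2$, so every median is within $L$ of the mean. The expected maximum of $q$ centered functions of this kind is at most $L\sqrt{2\log q}$. A standard Gaussian vector in $\mathbb R^m$ has expected norm between $\sqrt m-1$ and $\sqrt m$.

We use Gordon's theorem [5] in the following form. Let $X_{ij},Y_{ij}$ be finite centered Gaussian arrays with $\mathbb EX_{ij}X_{i'j'}\ge\mathbb EY_{ij}Y_{i'j'}$, and with equality when $i=i'$. Then for all real $\lambda_{ij}$ and $t$,

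$$\mathbb P\Big(\min_i\max_j(X_{ij}+\lambda_{ij})\ge t\Big)\ge\mathbb P\Big(\min_i\max_j(Y_{ij}+\lambda_{ij})\ge t\Big). \tag{4}$$

## 3 Local sensing via convex minimization

For a set $\mathcal K\subset\mathbb R^N$ and an allocation $m$, define

$$\Phi_{\mathcal K}(g)=\sup_{x\in\mathcal K\setminus\{0\}}\ \min_{b:\,x_b\ne0}\big(\langle g_b,\tilde x_b\rangle-\sqrt{m_b}\big),\qquad \omega(\mathcal K,m)=\mathbb E\Phi_{\mathcal K}(g). \tag{5}$$

We call $\omega$ the *local width*. The function $\Phi_{\mathcal K}$ is 1-Lipschitz and is unchanged by block rescalings of $\mathcal K$. If every $m_b$ equals $m_0$, then $\omega=\omega_0-\sqrt{m_0}$, where $\omega_0$ depends only on $\mathcal K$.

**Theorem 1** (Phase transition). *Let $p\in(0,1)$ and $\tau_p=3\sqrt{2\log(3B/p)}+2$.*

1. *If $\omega(\mathcal D,m)\le-\tau_p$, recovery is exact with probability at least $1-p$.*
2. *If $\omega(\mathcal D,m)\ge\tau_p$, recovery is exact with probability at most $p$.*

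*The same statements hold for stable recovery, with $\mathcal C$ in place of $\mathcal D$.*

For $B=1$ this is the classical transition at the Gaussian width. The order of $\tau_p$ in $B$ cannot be reduced. If $\mathcal D=\mathbb R^N$ and $d_b=m_b=1$, recovery is certain while $\omega$ has order $\sqrt{\log B}$.

Let $M^\star$ be the least value of $\sum_bm_b$ among allocations that give stable recovery with probability at least $1/2$.

**Theorem 2** (Optimal total). *We have*

$$\sqrt{\delta_*}-c\sqrt B\,\log^{3/2}(2N)\ \le\ \sqrt{M^\star}\ \le\ \sqrt{\delta_*}+c\sqrt{B\log(2B)}. \tag{6}$$

*For any block rescaling $D$, recovery is stable with probability at least $1-p$ provided that*

$$\sqrt{m_b}\ge\bar v_b(D\mathcal C)+2\tau_p\quad\text{for all }b. \tag{7}$$

*Comparison with global sensing.* The number $\delta(D\mathcal C)$ is the threshold of the dense matrix $GD$ with $G$ standard Gaussian. To leading order, the best local design therefore matches the best dense design with one variance per block. It can be much cheaper than $\delta$. For example, take the $\ell_1$ norm and two blocks, the first being the support of an $s$-sparse signal. Then $M^\star\le s+1$, while $\delta\asymp s\log(eN/s)$.

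**Remark 1.** *The lower bound in (6) needs stability. Let $f(x)=x_1+\|x\|^2$ and $x^\star=0$, with the first coordinate forming a block. One measurement per block gives exact recovery, although $\delta_*=N-\tfrac12$.*

The allocation (7) depends on the unknown signal. Algorithm 1 removes this dependence. On request, block $b$ sends its next batch

$$y_{b,j}=Z_{b,j}x_b^\star+\varepsilon_{b,j},\qquad j=1,2,\dots,$$

where the $Z_{b,j}$ are independent $k\times d_b$ standard Gaussian matrices. The decoder holds out the newest batch of each block. It runs a clock for that block at a speed given by the prediction error on this batch. When the clock rings, it requests another batch.

**Assumption 1.** *The function $f$ has bounded sublevel sets. The noise vectors are deterministic and satisfy $\|\varepsilon_{b,j}\|\le\sigma_b\sqrt k$ for known $\sigma_b\ge0$. The solver returns a minimizer that is a measurable function of the constraints passed to it.*

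---

**Algorithm 1** Rateless local sensing

**Input:** Batch size $k$ and horizon $T\in(0,\infty]$, with $T<\infty$ unless $\sigma=0$.

1. Request two batches from each block. Set $t=0$, counters $j_b=1$ and clocks $a_b=0$.
2. Let $\hat x$ minimize $f$ subject to $\|Z_{b,j}x_b-y_{b,j}\|\le\sigma_b\sqrt k$ for all $b$ and $j\le j_b$.
3. Set $\rho_b=\|Z_{b,j_b+1}\hat x_b-y_{b,j_b+1}\|/\sqrt k+\sigma_b$.
4. If all $\rho_b=0$, **output** $\hat x$ and stop.
5. Let $t$ increase at speed $1$ and each $a_b$ at speed $\rho_b$, until $t=T$ or some $a_b=1/\sqrt{j_b}$.
6. If $t=T$, **output** the time average $T^{-1}\int_0^T\hat x(s)\,ds$ and stop.
7. For each $b$ with $a_b=1/\sqrt{j_b}$, increase $j_b$ by one, reset $a_b=0$ and request one more batch. Return to step 2.

---

**Theorem 3** (Rateless recovery). *Suppose Assumption 1 holds and $k\ge k_0$, a universal constant. Algorithm 1 stops almost surely. The number $M$ of measurements it requests satisfies*

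$$\sqrt{\mathbb EM}\le\Big(2+\frac c{\sqrt k}\Big)\sqrt\delta+c\sqrt k\,\big(\sqrt B+T\|\sigma\|\big), \tag{8}$$

*with $\infty\cdot0=0$, and it calls the solver at most $M/k$ times.*

1. *If $\sigma=0$ and $T=\infty$, the output equals $x^\star$ almost surely. For $\epsilon\in(0,1)$, a choice $k\asymp\epsilon^{-2}$ gives*
$$\mathbb EM\le(4+\epsilon)\delta+c\,\epsilon^{-3}B. \tag{9}$$
2. *If $T<\infty$, the root mean square error of the output is at most $3\sqrt{\mathbb EM/k}\,/\,T$.*

*What the protocol needs.* Only the number of rows is adaptive. The rows remain independent Gaussian vectors, and the blocks never communicate with each other. In the noiseless case the decoder needs no bound on $\delta$. With noise and a known bound $\bar\delta\ge\delta$, take $k=k_0$ and $T=\sqrt{\bar\delta+B}/\|\sigma\|$. This gives root mean square error $O(\|\sigma\|)$ from $O(\bar\delta+B)$ expected measurements.

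Call a noiseless protocol *solver-driven* if it learns about $f$ only by calling a solver for (1) on subsets of the acquired measurements, and stops only after the solver has returned $x^\star$. Algorithm 1 is of this kind.

**Theorem 4** (The factor 4). *For every $\epsilon>0$ and $L>0$ there are a block structure, a signal, and a finite family of functions $f$ with solvers satisfying Assumption 1, with the following property. Every solver-driven protocol has $\mathbb EM\ge(4-\epsilon)\delta+LB$ for some member of the family.*

We now return to tensors. Let $X_1,\dots,X_{n_3}$ be the frontal slices of $\mathcal X\in\mathbb R^{n\times n\times n_3}$ after the unitary Fourier transform along tubes. The tubal rank is $\max_l\operatorname{rank}X_l$, and $f(\mathcal X)=\sum_l\|X_l\|_*$ is the tensor nuclear norm. Given compact SVDs $X_l^\star=U_l\Sigma_lV_l^*$, put

$$\ell_i=\sum_l\|U_l(i,:)\|^2,\qquad \ell_j'=\sum_l\|V_l(j,:)\|^2,\qquad \alpha_{ij}=\sum_l|(U_lV_l^*)_{ij}|^2.$$

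**Corollary 1** (Tube-wise sensing). *Let $\mathcal X^\star$ be any tensor of tubal rank at most $r$, where $1\le r\le n$, and let the blocks be its tubes.*

*(a) Tensor nuclear norm minimization recovers $\mathcal X^\star$ with probability at least $1-p$ if*

$$m_{ij}\ge c\big(\ell_i+\ell_j'+(n+\log n_3)\alpha_{ij}+\log(2n/p)\big)\quad\text{for all }i,j.$$

*(b) Without noise, Algorithm 1 with $k=k_0$ and $T=\infty$ recovers $\mathcal X^\star$ almost surely, and $\mathbb EM\le c(rnn_3+n^2)$.*

*(c) Any protocol using tube-wise linear measurements that is almost surely exact on each such tensor has $\mathbb EM\ge\max\{rnn_3,n^2\}$ on one of them.*

If all slices are $\mu$-incoherent and $\log n_3\le n$, part (a) asks for $O(\mu^2r^2n_3/n+\log(n/p))$ measurements per tube, with no dependence on $\kappa$. Unlike [1], it does not cover a fixed allocation of one measurement per tube.

## 4 Theoretical analysis

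The proofs rest on three propositions, which are proved in the appendices. Let $\gamma\in\mathbb R^B$ and $h_b\in\mathbb R^{m_b}$ be standard Gaussian, with $Z,g,h,\gamma$ independent. For $x\in\mathbb R^N$ and unit vectors $u_b\in\mathbb R^{m_b}$, set

$$X(x,u)=\sum_b\big(u_b^\top Z_bx_b+\gamma_b\|x_b\|\big),\qquad Y(x,u)=\sum_b\big(\langle g_b,x_b\rangle+\langle h_b,u_b\rangle\|x_b\|\big).$$

**Proposition 1.** *Let $\{I_i\}$ be a family of nonempty compact sets of pairs $(x,u)$, with continuous functions $\lambda_i$ on $I_i$. Suppose that any two members of the same $I_i$ satisfy, in each block, either $u_b=u_b'$ or $\langle x_b,x_b'\rangle=\|x_b\|\|x_b'\|$. Then for every $t$,*

$$\mathbb P\Big(\inf_i\max_{I_i}(X+\lambda_i)\ge t\Big)\ge\mathbb P\Big(\inf_i\max_{I_i}(Y+\lambda_i)\ge t\Big).$$

For Theorem 1 we let the inner maximum select a single block. The lower bound in Theorem 2 needs more. Duality produces a rescaling that depends on $g$ and has unbounded range, whereas $\delta_*$ requires one deterministic rescaling. We obtain it by repeated rounding and a fixed point argument.

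Algorithm 1 chooses its allocation from the data, so it needs an inequality valid for all allocations at once. Suppose each $Z_b$ has $\bar m$ rows, and let $Z_b^{(m)}$ consist of the first $m$.

**Proposition 2.** *Let $k\ge9$. Let $\Psi(Z)$ be the least norm of a vector $v\ge0$ such that*

$$\sum_b\|Z_b^{(m_b)}x_b\|\ge\sum_b\big((1-k^{-1/2})\sqrt{m_b}-v_b\big)\|x_b\| \tag{10}$$

*for all $x\in\mathcal C$ and all allocations with $m_b\le\bar m$. Then $(\mathbb E\Psi^2)^{1/2}\le\sqrt\delta+c\sqrt{B\log k}$, uniformly in $\bar m$.*

This explains the factor $4$. Without noise, the error $\Delta=\hat x-x^\star$ makes the left side of (10) vanish. The clocks make $\sqrt{m_b}$ grow at a speed roughly proportional to $\|\Delta_b\|$. Integrating (10) in time then gives roughly $\frac12\sum_bm_b\le\sum_bv_b\sqrt{m_b}$, and hence $\sum_bm_b\le4\|v\|^2$.

To make this precise we must show that the clocks track the true errors, although a held-out batch is reused many times. For the analysis, halt the algorithm if a counter reaches a cap $\bar J$. Let $J_b$ be the final counters. *Phase* $(b,j)$ is the time interval during which $j_b=j$. For $j\le J_b$, define

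$$W_{bj}=\int_{\text{phase }(b,j)}\|\Delta_b\|\,dt,\qquad W'_{bj}=\int_{\text{phase }(b,j)}(\|\Delta_b\|+2\sigma_b)\,dt.$$

Let $e_{bj}\ge0$ be the least number such that

$$\sqrt j\,W_{bj}\le1+e_{bj},\qquad\text{and, if }j<J_b,\qquad\sqrt j\,W'_{bj}\ge1-e_{bj}. \tag{11}$$

Put $e_{bj}=0$ for $j>J_b$.

**Proposition 3.** *For $k\ge20$ and $s>0$, $\ \mathbb P(e_{bj}>s)\le c\,(s\sqrt k)^{-5}\,\mathbb P(J_b\ge j)$.*

## 5 Conclusion and future work

For convex recovery from Gaussian measurements, locality has no leading-order cost when the allocation fits the signal and $\delta\gg B\log B$. Learning the allocation by feedback costs at most a factor $4+\epsilon$ and a constant number of measurements per block, in expectation.

Two questions remain open. Theorem 1 does not identify the threshold when that threshold is $O(\log B)$ per block. Theorem 4 does not exclude a factor below $4$ for protocols that exploit a particular regularizer or use another decoder.

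# Appendices

## A Proofs for fixed allocations

### A.1 Proof of Proposition 1

A direct computation gives

$$\mathbb EX(x,u)X(x',u')-\mathbb EY(x,u)Y(x',u')=\sum_b(1-\langle u_b,u_b'\rangle)\big(\|x_b\|\|x_b'\|-\langle x_b,x_b'\rangle\big).$$

This is nonnegative, and it vanishes within each $I_i$. So (4) proves the claim for finitely many finite sets.

For finitely many compact sets, apply this at level $t-\epsilon$ to increasing finite subsets with dense union, and let $\epsilon\downarrow0$. Countable families follow by decreasing limits. For a general family, the event on the left is an intersection of closed subsets of a Euclidean space. It therefore equals the intersection over a countable subfamily. $\square$

### A.2 Proof of Theorem 1

Let $\mathcal K$ be $\mathcal D$ or $\mathcal C$. Put $\omega=\omega(\mathcal K,m)$ and $t=\sqrt{2\log(3B/p)}$, so that $(2B+1)e^{-t^2/2}\le p$. Let $\iota_b$ embed block $b$ in $\mathbb R^N$.

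**Success.** For $x\in\mathcal K\setminus\{0\}$, let $I_x$ consist of all pairs $(\iota_b\tilde x_b,u)$ with $x_b\neq0$ and $u$ arbitrary. Proposition 1 applies, and

$$\max_{I_x}X=\max_{b:x_b\ne0}\big(\|Z_b\tilde x_b\|+\gamma_b\big),\qquad \max_{I_x}Y=\max_{b:x_b\ne0}\big(\langle g_b,\tilde x_b\rangle+\|h_b\|\big).$$

Suppose $\omega\le-\tau_p$. With probability at least $1-(B+1)e^{-t^2/2}$,

$$\inf_x\max_{I_x}Y\ge-\Phi_{\mathcal K}(-g)-\max_b(\sqrt{m_b}-\|h_b\|)\ge-\omega-t-(t+1)\ge t.$$

Hence, with probability at least $1-p$, both $\inf_x\max_{I_x}X\ge t$ and $\max_b\gamma_b<t$ hold. On this event every nonzero $x\in\mathcal K$ has a block with $Z_bx_b\ne0$.

**Failure.** Suppose $\omega\ge\tau_p$. Choose a countable subset of $\mathcal K\setminus\{0\}$ that is dense among the elements with each given set of nonzero blocks. It has the same function $\Phi$ as $\mathcal K$. Choose a linear functional that vanishes at none of its points, and split the subset by the sign of this functional.

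The two parts have 1-Lipschitz functions $\Phi$ whose maximum is $\Phi_{\mathcal K}$. One of them therefore has mean at least $\omega-\sqrt{2\log2}$. By monotone convergence, that part contains a finite set $\mathcal T$ with

$$\mathbb E\Phi_{\mathcal T}\ge\omega-2\ge3t,\qquad\operatorname{conv}\mathcal T\subset\mathcal K\setminus\{0\}.$$

Let $\mathcal S$ be the set of $q\in\mathbb R^N$ such that each $x\in\mathcal T$ has a block with $\langle q_b,x_b\rangle<0$. For $q\in\mathcal S$ and each $u$, let

$$I_{q,u}=\{(\iota_bz,u):b\le B,\ \|z\|=1\},\qquad \lambda_{q,u}(x,u)=-\langle q,x\rangle.$$

Proposition 1 applies again, and

$$\max_{I_{q,u}}(X+\lambda)=\max_b\big(\|Z_b^\top u_b-q_b\|+\gamma_b\big),\qquad\max_{I_{q,u}}(Y+\lambda)\ge\max_b\big(\|g_b-q_b\|-\|h_b\|\big).$$

If $\langle q_b,x_b\rangle<0$, then $\|g_b-q_b\|\ge\langle g_b,\tilde x_b\rangle$. So with probability at least $1-(B+1)e^{-t^2/2}$,

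$$\inf_{q,u}\max_{I_{q,u}}(Y+\lambda)\ge\Phi_{\mathcal T}(g)-\max_b(\|h_b\|-\sqrt{m_b})\ge t.$$

As before, it follows that with probability at least $1-p$ there is no $u$ for which $(Z_b^\top u_b)_b\in\mathcal S$.

If $\mathcal K\cap\ker\mathcal Z=\{0\}$, however, such a $u$ exists. The compact convex set $\operatorname{conv}\mathcal T$ misses $\ker\mathcal Z$. Hence some $s\perp\ker\mathcal Z$ satisfies $\langle s,x\rangle<0$ for all $x\in\mathcal T$. Write $s_b=\beta_bZ_b^\top u_b$ with $\beta_b\ge0$ and $\|u_b\|=1$. Then $(Z_b^\top u_b)_b\in\mathcal S$. $\square$

### A.3 Proof of Theorem 2

**Upper bound.** If $s\in\mathcal K^\circ$ and $x\in\mathcal K$, then $\sum_b\langle g_b,x_b\rangle\le\sum_b\|g_b-s_b\|\|x_b\|$. For $x\ne0$, some nonzero block thus has $\langle g_b,\tilde x_b\rangle\le\|g_b-s_b\|$. Therefore

$$\Phi_{\mathcal K}(g)\le\max_b\big(\|g_b-s_b\|-\sqrt{m_b}\big)\qquad\text{for every }s\in\mathcal K^\circ. \tag{12}$$

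Take $\mathcal K=D\mathcal C$ and $s=g-\Pi_{\mathcal K}g$. Since $\Phi_{\mathcal K}=\Phi_{\mathcal C}$,

$$\omega(\mathcal C,m)\le\max_b\big(\bar v_b(D\mathcal C)-\sqrt{m_b}\big)+\sqrt{2\log B}.$$

Theorem 1 now proves that (7) is sufficient. Rounding up and using $\|\bar v(D\mathcal C)\|^2\le\delta(D\mathcal C)$ gives the upper bound in (6).

**Lower bound.** For $\beta,w\in\mathbb R_+^B$, define

$$K_w=\{x\in\mathcal C:\|x_b\|\le w_b\ \text{for all }b\},\qquad F(\beta,w)=\mathbb E\max_{x\in K_w}\sum_b\beta_b\langle g_b,x_b\rangle.$$

The function $F$ is nonnegative and homogeneous in each argument. It is convex and continuous in $\beta$. It is concave and upper semicontinuous in $w$, because $\mathcal C$ is convex and closed.

Let $\Sigma$ be the probability simplex. Say that $w\in\Sigma$ *supports* $a\in\mathbb R^B$ if

$$F(\beta,w)\ge\sum_b\beta_bw_ba_b\qquad\text{for all }\beta\ge0.$$

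The vectors supporting $a$ form a convex set, and they also support every $a'\le a$.

**Lemma 1.** *If no $w$ supports $a\ge0$, then $\sqrt{\delta_*}\le\|a\|+c\sqrt{B\log(2B)}$.*

*Proof.* By Sion's minimax theorem on $\Sigma\times\Sigma$, some $\beta\in\Sigma$ satisfies $F(\beta,w)<\sum_b\beta_bw_ba_b$ for all $w\in\Sigma$. Testing the vertices of $\Sigma$ shows that every $\beta_b>0$. Let $\mathcal K$ be the rescaling of $\mathcal C$ by $\beta$. By homogeneity, for every $w\ge0$ the function

$$\varphi(g)=\max\{\langle g,x\rangle:x\in\mathcal K,\ \|x_b\|\le w_b\text{ for all }b\}$$

has mean at most $\langle a,w\rangle$.

Take $w=\bar v(\mathcal K)+t\mathbf 1$ with $t=\sqrt{2\log(4B)}$. Then $\|w\|\le R:=\sqrt{\delta(\mathcal K)}+t\sqrt B$, and $\varphi$ is $R$-Lipschitz. With probability at least $1/2$, the point $\Pi_{\mathcal K}g$ is feasible for $\varphi$ and has norm at least $\sqrt{\delta(\mathcal K)}-3$. On that event $\varphi\ge\|\Pi_{\mathcal K}g\|^2$. Comparing a median with the mean gives

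$$(R-t\sqrt B-3)_+^2\le(\|a\|+1)R.$$

The left side is at least $R^2-2R(t\sqrt B+3)$. Hence $R\le\|a\|+2t\sqrt B+7$. $\square$

Next define

$$A_w(g)=\{a\in\mathbb R^B:\text{some }x\in K_w\text{ has }\langle g_b,x_b\rangle\ge a_bw_b\text{ for all }b\},$$

$$\varrho(w,a,g)=\min\{\lambda\ge0:a-\lambda\mathbf 1\in A_w(g)\}.$$

The set $A_w(g)$ is closed and convex, contains $0$, and is preserved by decreasing coordinates. Thus $\varrho$ is finite and convex in $a$. By compactness it is lower semicontinuous in $(w,a)$. Put $r_0=2+\sqrt{2B\log(3\sqrt N)}$.

**Lemma 2.** *If $w$ supports $a$, there is a deterministic $\zeta\ge0$ with $\|\zeta\|\le4r_0$ and*

$$\mathbb E\varrho(w,a-\zeta,g)\le\tau:=c\log^{3/2}(2N).$$

*Proof.* Coordinates with $w_b=0$ impose no constraint, so we ignore them. Write $A(g)=A_w(g)$. For $x\in K_w$, the map $g\mapsto(\langle g_b,x_b\rangle/w_b)_b$ is 1-Lipschitz. Therefore $\operatorname{dist}(a',A(g))$ is 1-Lipschitz in $g$ for every $a'$.

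Let $H(\lambda,g)$ be the support function of $A(g)$, for $\lambda\ge0$ with $\|\lambda\|\le1$. It is 1-Lipschitz in $g$ and $\|g\|$-Lipschitz in $\lambda$. Since $w$ supports $a$, we have $\mathbb EH(\lambda,g)\ge\langle\lambda,a\rangle$. Hence

$$\operatorname{dist}(a,A(g))=\max_\lambda\big(\langle\lambda,a\rangle-H(\lambda,g)\big)\le\max_\lambda\big(\mathbb EH(\lambda,\cdot)-H(\lambda,g)\big).$$

A net of mesh $N^{-1/2}$ with at most $(3\sqrt N)^B$ points gives $\mathbb E\operatorname{dist}(a,A(g))\le r_0$.

We now halve this distance repeatedly. Let $\nu=\sqrt{128\log(B+1)}$, and suppose $\mathbb E\operatorname{dist}(a',A(g))\le R$ with $R\ge4$. With probability at least $1/2$, some $z\ge0$ with $\|z\|\le2R$ has $a'-z\in A(g)$.

Round $z$ down to a vector in $\nu\mathbb Z^B$. The corresponding integer vector has $\ell_1$ norm at most $4R^2/\nu^2$. So there are at most $(B+1)^{4R^2/\nu^2}=e^{R^2/32}$ possible outcomes. One of them, $z'$, satisfies

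$$\mathbb P\big(a'-z'-\nu\mathbf 1\in A(g)\big)\ge\tfrac12e^{-R^2/32}.$$

By (3),

$$\mathbb E\operatorname{dist}(a'-z'-\nu\mathbf 1,A(g))\le\sqrt{2\log2+R^2/16}\le R/2.$$

Start from $a'=a$ and $R=r_0$, and repeat until $R<4$. This takes at most $\log_2r_0$ steps. The sum $\zeta$ of the vectors $z'$ has norm at most $4r_0$, and $\mathbb E\varrho(w,a-\zeta,g)\le\nu\log_2r_0+4$. $\square$

We finish the proof of Theorem 2. Let $m$ attain $M^\star$. Theorem 1 gives $\omega(\mathcal C,m)<\tau_{1/4}$. Set

$$a_b^0=\sqrt{m_b}+2\tau+\tau_{1/4}+1,\qquad\Xi=\{\xi\ge0:\|\xi\|\le4r_0\}.$$

If $a^0+\xi+\mathbf 1$ is unsupported for some $\xi\in\Xi$, Lemma 1 gives the lower bound in (6). Assume instead that all these vectors are supported.

A vector supporting $a^0+\xi'+\mathbf 1$ also supports $a^0+\xi$ whenever $\|\xi-\xi'\|_\infty<1$. A finite cover of $\Xi$ and a partition of unity therefore give a continuous map $w:\Xi\to\Sigma$ such that $w(\xi)$ supports $a^0+\xi$. Define

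$$\Gamma(\xi)=\{\zeta\in\Xi:\mathbb E\varrho(w(\xi),a^0+\xi-\zeta,g)\le\tau\}.$$

These sets are convex, and they are nonempty by Lemma 2. The graph of $\Gamma$ is closed by Fatou's lemma. Kakutani's theorem gives a point $\xi\in\Gamma(\xi)$.

With $w=w(\xi)$, we obtain $\mathbb E\varrho(w,a^0,g)\le\tau$. So with probability at least $1/2$, some $x\in K_w$ satisfies

$$\langle g_b,x_b\rangle\ge(\sqrt{m_b}+\tau_{1/4}+1)\,w_b\qquad\text{for all }b.$$

This $x$ is nonzero because $w\ne0$. Since $\|x_b\|\le w_b$, it shows that $\Phi_{\mathcal C}(g)\ge\tau_{1/4}+1$. Comparing a median with the mean gives $\omega(\mathcal C,m)\ge\tau_{1/4}$, a contradiction. $\square$

## B Proofs for the rateless protocol

### B.1 Proof of Proposition 2

We first obtain a good $v$ with exponentially small probability, and then use concentration. Write $\epsilon=k^{-1/2}$, $\bar v=\bar v(\mathcal C)$ and $c_k=1+\sqrt{2\log(4k)}$.

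Let $h_b^{(m)}$ be the first $m$ coordinates of $h_b\in\mathbb R^{\bar m}$. For each block,

$$\mathbb P\big(\|h_b^{(m)}\|<(1-\epsilon)\sqrt m-c_k\text{ for some }m\big)\le\sum_{m\ge1}e^{-\epsilon^2m/2-(c_k-1)^2/2}\le\tfrac12.$$

Next let $\zeta_b=\lceil(\|(\Pi_{\mathcal C}(-g))_b\|-\bar v_b)_+\rceil$. The variance bound gives $\mathbb E\|\zeta\|^2\le4B$, so $\|\zeta\|^2\le8B$ with probability at least $1/2$. There are at most $\binom{9B}{B}\le2^{9B}$ such nonnegative integer vectors. One of them, $\zeta^0$, is taken with probability at least $2^{-10B}$.

Put $v^0=\bar v+\zeta^0+c_k\mathbf 1$. By independence, with probability at least $2^{-11B}$ we have $\zeta=\zeta^0$ and all the lower bounds on $\|h_b^{(m)}\|$ hold. Also $\langle-g,x\rangle\le\langle\Pi_{\mathcal C}(-g),x\rangle$ for $x\in\mathcal C$. On this event, for all $x\in\mathcal C$ and all allocations,

$$\langle g,x\rangle+\sum_b\|h_b^{(m_b)}\|\|x_b\|\ge\sum_b\big((1-\epsilon)\sqrt{m_b}-v_b^0\big)\|x_b\|.$$

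Apply Proposition 1 at level $0$ with outer index $(x,m)$. The inner set consists of the pairs $(x,u)$ with $u_b$ supported on the first $m_b$ coordinates. The offset is minus the right side above. We conclude that, with probability at least $2^{-11B}$, inequality (10) holds with $v_b=v_b^0+|\gamma_b|$. On that event $\Psi(Z)-\|\gamma\|\le\|v^0\|$.

If $v$ satisfies (10) for $Z$, then $(v_b+\|Z_b-Z_b'\|)_b$ satisfies it for $Z'$. Hence $\Psi$ is 1-Lipschitz in the Frobenius norm, and $\Psi(Z)-\|\gamma\|$ is $\sqrt2$-Lipschitz. By (3),

$$\mathbb E\Psi\le\|v^0\|+c\sqrt B\le\sqrt\delta+c\sqrt{B\log k}.$$

The claim follows from $\operatorname{Var}\Psi\le1$. $\square$

### B.2 Proof of Proposition 3

Let $G=Z_{b,j+1}$ and condition on all other matrices. The algorithm does not read $G$ before phase $(b,j)$. The conditioning therefore determines whether the phase starts, and at what time $t_0$. Suppose it starts.

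Continue from $t_0$ with clock $b$ switched off and step 4 omitted. End this auxiliary run at time $T$ or when a counter reaches $\bar J$. It never reads $G$, so its error path $\Delta_b(t)$ is fixed by the conditioning and has finitely many constant pieces.

During the phase, the true run uses $G$ only through clock $b$ and step 4. The two runs therefore agree until the phase ends.

For $\alpha\in\{0,2\sigma_b\}$, define along the auxiliary run

$$A_\alpha(t)=\int_{t_0}^t(\|\Delta_b\|+\alpha),\qquad L_\alpha(t)=\int_{t_0}^t\Big(\frac{\|G\Delta_b\|}{\sqrt k}+\alpha\Big).$$

By step 3, the true clock lies between $L_0(t)$ and $L_{2\sigma_b}(t)$ throughout the phase.

Let $\chi$ be the norm of a $\mathcal N(0,I_k/k)$ vector. Fix $t$ with $0<A_\alpha(t)<\infty$. The ratio $L_\alpha(t)/A_\alpha(t)$ is a fixed convex combination of the constant $1$ and of variables distributed as $\chi$. The functions $(z-1)_+^5$ and $(z^{-1}-1)_+^5$ are convex on $(0,\infty)$ and vanish at $1$. Their expectations at $\chi$ are at most $ck^{-5/2}$, by Cauchy–Schwarz and the bounds $\mathbb E|\chi-1|^{10}\le ck^{-5}$ and $\mathbb E\chi^{-10}\le c$. Jensen's and Markov's inequalities give

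$$\mathbb P\Big(\frac{L_\alpha(t)}{A_\alpha(t)}\ge1+s\Big)+\mathbb P\Big(\frac{L_\alpha(t)}{A_\alpha(t)}\le\frac1{1+s}\Big)\le c\,(s\sqrt k)^{-5}. \tag{13}$$

Suppose $\sqrt j\,W_{bj}>1+s$. Then the first time $t$ with $A_0(t)=(1+s)/\sqrt j$ lies within the phase, so $L_0(t)\le1/\sqrt j$. This time is fixed by the conditioning, and (13) bounds the probability.

Suppose next that the clock rings and $\sqrt j\,W'_{bj}<1-s$, where $s<1$. Let $t$ be the first time with $A_{2\sigma_b}(t)=(1-s)/\sqrt j$, or the end of the auxiliary run if there is none. This time is also fixed by the conditioning. The clock has rung by then, so $L_{2\sigma_b}(t)\ge1/\sqrt j$. The ratio is at least $1/(1-s)\ge1+s$, and (13) applies again. $\square$

### B.3 Proof of Theorem 3

**Sample complexity.** Consider first the run with cap $\bar J$. Put $\epsilon=k^{-1/2}$ and

$$S=\sum_bJ_b,\qquad\bar S=\mathbb ES,\qquad Q=\Big(\sum_b\Big(\sum_{j\le J_b}W_{bj}\Big)^2\Big)^{1/2}.$$

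Integrating the tails in Proposition 3 and summing over $(b,j)$ gives

$$\mathbb E\sum_{b,j}e_{bj}\le c\epsilon\bar S,\qquad\mathbb E\sum_{b,j}e_{bj}^4\le c\epsilon^4\bar S. \tag{14}$$

By (11) and Hölder's inequality,

$$\sum_{j\le J_b}W_{bj}\le\sum_{j\le J_b}\frac{1+e_{bj}}{\sqrt j}\le2\sqrt{J_b}+3\Big(J_b\sum_je_{bj}^4\Big)^{1/4}.$$

Hence $Q\le2\sqrt S+3(S\sum_{b,j}e_{bj}^4)^{1/4}$. With (14) and Cauchy–Schwarz, this gives

$$(\mathbb EQ^2)^{1/2}\le(2+c\epsilon)\sqrt{\bar S}. \tag{15}$$

Stack the batches of each block. Let $v$ attain $\Psi$ in Proposition 2 with $\bar m=k\bar J$. The point $x^\star$ is always feasible in step 2. So at every time $\Delta\in\mathcal C$ and $\|Z_b^{(kj_b)}\Delta_b\|\le2\sigma_b\sqrt{kj_b}$. Inequality (10) then yields

$$\sum_b\sqrt{j_b}\,(\|\Delta_b\|+2\sigma_b)\le\frac{\sum_bv_b\|\Delta_b\|}{(1-\epsilon)\sqrt k}+5\|\sigma\|\sqrt S.$$

Integrate over the run. There are $S-B$ completed phases, so (11) gives

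$$S-B-\sum_{b,j}e_{bj}\le\frac{\Psi Q}{(1-\epsilon)\sqrt k}+5T\|\sigma\|\sqrt S.$$

Take expectations and use (14), (15), Cauchy–Schwarz and $B\le\sqrt{B\bar S}$. No independence between $\Psi$ and $Q$ is needed. After division by $\sqrt{\bar S}$,

$$(1-c\epsilon)\sqrt{\bar S}\le\frac{2+c\epsilon}{(1-\epsilon)\sqrt k}\,(\mathbb E\Psi^2)^{1/2}+\sqrt B+5T\|\sigma\|.$$

By Proposition 2, this bound is uniform in $\bar J$. Let $\bar J\to\infty$. By monotone convergence the uncapped run has $\mathbb ES<\infty$, so it stops almost surely, and (15) persists. Since $M=k(S+B)$, we obtain (8). Every solver call after the first follows an increase of $S$, so there are at most $S\le M/k$ calls.

**Exact recovery.** Let $\sigma=0$ and $T=\infty$. The algorithm must stop in step 4. For each fixed vector of counters, the solver's output is independent of the held-out matrices. So almost surely $\rho_b=0$ implies $\Delta_b=0$. There are only countably many vectors of counters, so the output is $x^\star$ almost surely. Squaring (8) gives (9).

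**Finite horizon.** If the algorithm stops in step 4, then $\sigma=0$ and its error is zero as above. Otherwise the error of the time average is at most $Q/T$. For $k_0$ large, (15) bounds its root mean square by $3\sqrt{\bar S}/T\le3\sqrt{\mathbb EM/k}/T$. $\square$

### B.4 Proof of Theorem 4

The construction uses the extremal sequence $i^{-1/2}$ of Hardy's inequality. Fix $B$ and let $\Lambda\to\infty$. All $o(\cdot)$ terms refer to this limit. Put $d=\lceil\Lambda^4\rceil$ and write each block as $x_b=(w_b,z_b)\in\mathbb R\times\mathbb R^d$.

For a permutation $\pi$ of the blocks and $1\le t\le B$, define

$$S_t=\{\pi(1),\dots,\pi(t)\},\qquad F_t=\Lambda\sum_{i\le t}i^{-1/2},$$

$$K_t=\Big\{(w,z):w=\mathbf 1_{S_t},\ \sqrt d\sum_b\|z_b\|\le F_t\Big\}.$$

Let $x^\star=0$, and let $f_\pi$ be the distance to $\operatorname{conv}(\{0\}\cup K_1\cup\dots\cup K_B)$.

Given some measurement rows, call $t$ *feasible* if their kernel meets $K_t$. The solver takes the largest feasible $t$ and returns the point of $K_t$ in the kernel whose $z_b$ all have minimum norm. It returns $0$ if no $t$ is feasible. In both cases it returns a minimizer of (1).

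**Statistical dimension.** Put $v_{\pi(i)}=\Lambda/\sqrt i$. Every point of the descent cone satisfies $\sqrt d\sum_b\|z_b\|\le\langle v,w\rangle$. Writing $g_b=(g_b^0,g_b')$, we get

$$\|\Pi_{\mathcal C}g\|\le\|g^0\|+\|v\|\max_b\|g_b'\|/\sqrt d.$$

Therefore

$$\delta\le(1+o(1))\Lambda^2\sum_{t\le B}\frac1t. \tag{16}$$

**Cost of making $t$ infeasible.** Split $Z_b$ into its first column and the rest. With probability $1-o(1)$, two bounds hold for all $b$ and all $m\le F_B^2$:

- The first $m$ entries of the first column have norm at most $\sqrt m+o(\Lambda)$.
- The remaining $m\times d$ matrix has least singular value at least $(1-o(1))\sqrt d$.

On this event, a block with $w_b=1$ and $m_b\le F_B^2$ can be placed in the kernel using $\sqrt d\|z_b\|\le\sqrt{m_b}+o(\Lambda)$. So any allocation that makes $t$ infeasible satisfies

$$\sum_{b\in S_t}\sqrt{m_b}\ge(1-o(1))F_t. \tag{17}$$

The inequality is trivial if some $m_b$ in the sum exceeds $F_B^2$.

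**A random permutation.** Let $\pi$ be uniform. Condition on matrices in the event above and on the protocol's own randomness. Before stopping, the protocol must make every $t$ infeasible. Let $m^{(t)}$ be its allocation at the first moment when all of $t,\dots,B$ are infeasible.

Until that moment, every answer of the solver depends on $\pi$ only through $S_t,\dots,S_B$. The same is therefore true of $m^{(t)}$. Given these sets, $\pi(t)$ is uniform in $S_t$. Allocations never decrease, so by Jensen's inequality and (17) the final count of block $\pi(t)$ has expectation at least $(1-o(1))(F_t/t)^2$. Summing over $t$ gives

$$\mathbb EM\ge(1-o(1))\Lambda^2\sum_{t\le B}\Big(\frac1t\sum_{i\le t}i^{-1/2}\Big)^2.$$

The summand is asymptotic to $4/t$. Choose $B$ so that this sum exceeds $(4-\epsilon/2)\sum_{t\le B}1/t$, and then take $\Lambda$ large. By (16), some $\pi$ has $\mathbb EM\ge(4-\epsilon)\delta+LB$. $\square$

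## C Proof of Corollary 1

The Fourier transform along tubes preserves inner products and tube norms. Each slice $G_l$ of a standard Gaussian tensor has independent real or complex Gaussian entries of unit variance. Thus $\mathbb E\|G_l\|\le3\sqrt n$, and $\|G_l\|$ is 1-Lipschitz.

Put $E_l=U_lV_l^*$, $\ P_l^\perp G=(I-U_lU_l^*)G(I-V_lV_l^*)$ and $P_l=I-P_l^\perp$. The subdifferential of the nuclear norm shows that a real tensor with slices $\lambda E_l+W_l$ lies in $\mathcal C^\circ$ whenever $W_l=P_l^\perp W_l$ and $\|W_l\|\le\lambda$. The choices below are the standard ones [4, 22]. They respect conjugate symmetry, so they define real tensors.

**(a)** Let $\lambda=3\sqrt n+\sqrt{2\log(4n_3)}$ and $W_l=P_l^\perp G_l$. With probability at least $3/4$, all $\|W_l\|\le\lambda$.

Tube $(i,j)$ of the tensor with slices $P_lG_l$ has expected squared norm at most $\ell_i+\ell_j'$, and its norm is 1-Lipschitz. So by (12), with probability at least $1/2$,

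$$\Phi_{\mathcal C}\le\max_{i,j}\Big(\sqrt{\ell_i+\ell_j'}+\sqrt{2\log(4n^2)}+\lambda\sqrt{\alpha_{ij}}-\sqrt{m_{ij}}\Big).$$

The mean of $\Phi_{\mathcal C}$ exceeds this bound by at most $1$. Theorem 1 gives the claim.

**(b)** Let $\lambda=3\sqrt n$, and obtain $W_l$ by truncating the singular values of $P_l^\perp G_l$ at $\lambda$. Then

$$\delta=\mathbb E\operatorname{dist}^2(g,\mathcal C^\circ)\le\sum_l\Big(\mathbb E\|P_lG_l\|_F^2+\lambda^2r+n\,\mathbb E(\|G_l\|-\lambda)_+^2\Big)\le12\,rnn_3.$$

Apply Theorem 3 with $B=n^2$.

**(c)** On the zero tensor, the protocol must almost surely measure every tube. Otherwise it would, with positive probability, confuse zero with a fixed tensor supported on one tube, and such a tensor has tubal rank one. This gives the bound $n^2$.

The tensors supported on the first $r$ horizontal slices form a subspace of dimension $rnn_3$, and all have tubal rank at most $r$. Draw the signal from the standard Gaussian law on this subspace. After fewer than $rnn_3$ adaptive linear measurements, its conditional law has no atoms. A protocol that stops then is almost surely wrong. Hence $M\ge rnn_3$ almost surely for almost every signal in the subspace. $\square$
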